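# Optimal Worst-Case Prefactors of Subtangent-Based Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a function with a Lipschitz gradient, suitably placed subtangents of a convex relaxation scheme are known to retain that scheme's second-order pointwise convergence. This article studies the convergence prefactor, in the worst case over schemes that are accessed only through subtangents. Suppose that $N$ linearization points in an $n$-dimensional box are chosen deterministically in $R$ rounds. The best such choice multiplies the prefactor by a number $\kappa(n,N,R)$, apart from an additive curvature term that vanishes for affine functions. The midpoint alone gives the factor 2. For one round, it is shown that $\kappa=1+1/\lfloor N^{1/n}\rfloor$ exactly, so $2^n$ points are needed for any improvement on the midpoint. With two or more rounds, this threshold falls to exactly $n+1$. For $n\ge2$, $R\ge2$, and $N\ge n^3$, upper and lower bounds show that $2-\kappa$ equals $\min\{1,R\log N/n\}$ to within absolute constant factors.

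**Keywords:** deterministic global optimization; convex relaxations; subgradients; linearization points; convergence prefactor; lower bounds

## 1. Introduction

Nonconvex process models are commonly optimized to global optimality by branch-and-bound, which needs a lower bound on each box that it visits. An inexpensive bound is obtained by evaluating subtangents of a convex relaxation at a few points and minimizing their maximum as a linear program (LP). A solver must then decide how many linearization points to use, and where to put them.

Khan [1] and Cao, Song, and Khan [2] showed that this linearization preserves second-order pointwise convergence [3], provided that the function has a Lipschitz gradient and one point lies well inside each box. Cao et al. suggest the midpoint together with a Latin hypercube sample, and their experiments show that the extra points can be valuable. Their convergence proof, however, uses only one point. It is natural to ask whether the others can improve the guarantee.

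The quantity to improve is the prefactor $\tau$ in the error bound $\tau(\operatorname{wid}W)^2$. It matters because estimates of the cluster effect for second-order schemes grow like $\tau^{n/2}$ once $\tau$ is large [4,5]. This article considers the smallest factor $\kappa(n,N,R)$ by which linearization multiplies the prefactor, when $N$ points are chosen deterministically in $R$ rounds. The worst case is taken over all underlying schemes, and an additive term due to the curvature of the function is accounted for separately.

There are three contributions. First, one round gives exactly
$$\kappa(n,N,1)=1+\frac1{\lfloor N^{1/n}\rfloor}.$$
Thus, with fewer than $2^n$ points, no sampling design has a better factor than the midpoint alone. Second, $n$ points cannot beat the midpoint in any number of rounds, whereas $n+1$ points can do so in two rounds. Third, for $n\ge2$, $R\ge2$, and $N\ge n^3$,
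$$2-\kappa(n,N,R)=\Theta\!\left(\min\left\{1,\frac{R\log N}{n}\right\}\right),$$
with absolute constants.

Section 2 recalls the established convergence result. Section 3 proves the new bounds, Section 4 relates them to earlier work, and Section 5 illustrates their effect on branch-and-bound.

## 2. Background

An *interval* is a box $W=[\underline w,\overline w]\subset\mathbb R^n$, and $\operatorname{wid}W$ is the length of its longest edge. The subintervals of $Q$ form the set $\mathbb IQ$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $K:=[-1,1]^n$. Signs are taken componentwise, with $\operatorname{sign}0:=1$.

### 2.1. Convergence of Relaxation Schemes

**Assumption 1.** $Q$ is an interval with nonempty interior. The function $f$ has a locally Lipschitz gradient on a neighborhood of $Q$, with Lipschitz constant $L$ on $Q$. The number $\lambda\in[0,L]$ is such that $f+\frac\lambda2\|\cdot\|^2$ is convex on $Q$.

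The choice $\lambda=L$ is always valid, and $\lambda=0$ is valid for convex $f$.

**Definition 1** (adapted from [3]). A *scheme with prefactor* $\tau>0$ is a family of Lipschitz convex functions $u_W:W\to\mathbb R$, for $W\in\mathbb IQ$, such that
$$f-\tau(\operatorname{wid}W)^2\le u_W\le f\quad\text{on }W.$$
*Second-order pointwise convergence* means that this holds for some $\tau$.

### 2.2. Subtangents

**Definition 2.** A *subtangent* of a convex function $u:W\to\mathbb R$ at $\zeta\in W$ is an affine function $\ell$ with $\ell(\zeta)=u(\zeta)$ and $\ell\le u$ on $W$. A *selection* assigns one subtangent to each point. Given a selection and finitely many linearization points, $u^{\rm cut}$ denotes the maximum of the selected subtangents at these points.

**Theorem 1** (adapted from [1,2]). *Suppose that Assumption 1 holds, that $\{u_W\}$ has second-order pointwise convergence, and that $\alpha\in[0,1)$. Suppose that each $W$ has a linearization point in the concentric copy of $W$ scaled by $\alpha$. Then $\{u_W^{\rm cut}\}$ has second-order pointwise convergence.*

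## 3. New Convergence Results

### 3.1. The Inheritance Factor

After rescaling, choosing linearization points becomes a problem about bounded convex functions on $K$.

**Definition 3.** Let $\mathcal V$ be the set of Lipschitz convex functions $v:K\to[0,1]$. An *$(N,R)$-rule* is a deterministic procedure with at most $R$ rounds. In each round it names some points of $K$, using the answers from earlier rounds, and then receives the selected subtangents of an unknown $v\in\mathcal V$ at these points. It names at most $N$ points in total. Its *factor* is
$$\sup\ \max_{x\in K}\bigl(1-v^{\rm cut}(x)\bigr),$$
where the supremum is over all $v\in\mathcal V$ and all selections. The *inheritance factor* $\kappa(n,N,R)$ is the infimum of the factors of all $(N,R)$-rules.

Clearly $\kappa$ is nonincreasing in $N$ and $R$. The function $v\equiv0$ shows that $\kappa\ge1$.

**Proposition 1.** *Suppose that Assumption 1 holds, and write $\kappa=\kappa(n,N,R)$.*

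1. *If $\kappa'>\kappa$, then $N$ points can be chosen in $R$ rounds on each interval so that, for every scheme with prefactor $\tau$, the scheme $\{u_W^{\rm cut}\}$ has prefactor $\kappa'(\tau+nL/4)$.*
2. *Let $\kappa'<\kappa$ and $\tau>n\lambda/8$. Consider any deterministic way of choosing $N$ points in $R$ rounds on each $W$, using $f$, $\tau$, $W$, and the subtangents received on $W$. There are a scheme with prefactor $\tau$ and selections for which*
$$\max_W\,(f-u_W^{\rm cut})\ge\kappa'(\tau-n\lambda/8)(\operatorname{wid}W)^2$$
*on every $W\in\mathbb IQ$ with nonempty interior.*

**Proof.** Let $w=\operatorname{wid}W$; the case $w=0$ is trivial. Let $A:K\to W$ be the coordinatewise affine parametrization of $W$.

For Part 1, let $P$ be the first-order Taylor polynomial of $f$ at the midpoint of $W$. Then $|f-P|\le\eta:=nLw^2/8$ on $W$. With $\Delta:=\tau w^2+2\eta$, the function
$$v:=1+\Delta^{-1}(u_W-P-\eta)\circ A$$
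belongs to $\mathcal V$. The same transformation takes subtangents of $u_W$ to subtangents of $v$. A rule with factor at most $\kappa'$ therefore gives $u_W^{\rm cut}\ge P+\eta-\kappa'\Delta\ge f-\kappa'\Delta$.

For Part 2, consider the $\alpha$BB underestimator [6]
$$g_W(z):=f(z)+\frac\lambda2\sum_i(z_i-\underline w_i)(z_i-\overline w_i).$$
It is convex and satisfies $f-n\lambda w^2/8\le g_W\le f$. Set $u_W:=g_W$ if $W$ has empty interior. Otherwise, with $\tau':=\tau-n\lambda/8$, each $v\in\mathcal V$ gives an admissible relaxation
$$u_W:=g_W+\tau'w^2(v\circ A^{-1}-1).$$
Select its subtangents by combining tangents of $g_W$ with selected subtangents of $v$. The given procedure then induces an $(N,R)$-rule for $v$, and
$$f-u_W^{\rm cut}\ge\tau'w^2(1-v^{\rm cut}\circ A^{-1}).$$
For each $W$, choose $v$ and a selection with $\max_K(1-v^{\rm cut})\ge\kappa'$. ∎

Thus the optimal worst-case prefactor is exactly $\kappa\tau$ for affine $f$, and is $\kappa\tau+O(nL)$ in general.

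### 3.2. Points Chosen in One Round

**Theorem 2.** *For all $n,N\ge1$, we have $\kappa(n,N,1)=1+1/k$, where $k=\lfloor N^{1/n}\rfloor$. This factor is attained by the grid*
$$\Bigl\{-1+\tfrac{2j}{k+1}:j=1,\dots,k\Bigr\}^n,$$
*which is the midpoint when $k=1$.*

**Proof.** Let $z\in K$. For each $i$, choose $j_i\in\{1,\dots,k\}$ with
$$-1+2(j_i-1)/k\le z_i\le-1+2j_i/k,$$
and let $\zeta$ be the grid point with these indices. Then $y:=(k+1)\zeta-kz$ lies in $K$. A subtangent $\ell$ of $v\in\mathcal V$ at $\zeta$ has $\ell(\zeta)\ge0$ and $\ell(y)\le1$, so
$$k\,\ell(z)=(k+1)\ell(\zeta)-\ell(y)\ge-1.$$
The grid therefore has factor at most $1+1/k$.

For the lower bound, let $\Gamma:=\{-1+2j/k:j=0,\dots,k\}^n$. For $z\in\Gamma$, let $\rho_z(x)$ be the maximum of the affine functions
$$\frac{x_i-z_i}{1-z_i}\quad(\text{for }z_i<1),\qquad\frac{z_i-x_i}{1+z_i}\quad(\text{for }z_i>-1).$$
Then $\rho_z(z)=0$, and $\rho_z\le1$ on $K$.

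The sets $C_z:=\{x\in K:\rho_z(x)<1/(k+1)\}$ are pairwise disjoint. Indeed, if $z_i<z_i'$, $x\in C_z$, and $x'\in C_{z'}$, then
$$x_i<\frac{kz_i+1}{k+1}\le\frac{kz_i'-1}{k+1}<x_i'.$$
Since $N<(k+1)^n=|\Gamma|$, some $C_z$ contains no linearization point.

For $0<\beta<1/(k+1)$, define
$$\psi:=\frac{\rho_z-\beta}{1-\beta},\qquad v:=\max\{0,\psi\}\in\mathcal V.$$
Near each linearization point, $v$ coincides with the convex function $\psi$. Every subtangent of $v$ there is consequently a subtangent of $\psi$. Hence
$$1-v^{\rm cut}(z)\ge1-\psi(z)=\frac1{1-\beta}.$$
Letting $\beta\uparrow1/(k+1)$ completes the proof. ∎

### 3.3. Limits of Adaptive Rules

The next lemma is a version of the resisting-oracle construction of Nemirovski and Yudin [7]. Fix $\theta>0$, and number a rule's points $\zeta_1,\zeta_2,\dots$ round by round. When $\zeta_a$ is to be answered, choose a slope $\sigma_a$ with $\|\sigma_a\|_1\le1$, and put
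$$\ell_a(x):=\frac{\langle\sigma_a,x\rangle+\theta/a}{1+\theta}.$$
Answer with the first of $\ell_1,\dots,\ell_a$ that is maximal at $\zeta_a$.

**Lemma 1.** *Suppose that a run answered in this way satisfies, for some $z\in K$, every $a$, and every $a'>a$,*
$$\langle\sigma_a,\zeta_a\rangle\ge0,\qquad\langle\sigma_{a'},\zeta_a\rangle\le\langle\sigma_a,\zeta_a\rangle,\qquad\langle\sigma_a,z\rangle\le-1+\delta.\tag{1}$$
*Then the rule has factor at least $(2-\delta)/(1+\theta)$.*

**Proof.** The function $v:=\max\{0,\ell_1,\ell_2,\dots\}$ belongs to $\mathcal V$. At each point, select the first maximal function in this list. By (1), $\ell_a(\zeta_a)$ is positive and strictly exceeds $\ell_{a'}(\zeta_a)$ for $a'>a$. The answers given are therefore the selected subtangents of $v$. Finally,
$$1-v^{\rm cut}(z)\ge1-\frac{-1+\delta+\theta}{1+\theta}=\frac{2-\delta}{1+\theta}.\qquad∎$$

To obtain the last condition in (1), many slopes must nearly agree with a single sign pattern. The following inequality provides this agreement. It is in the spirit of Talagrand's control by several points [8], and its proof uses tensorization as in Maurey [9].

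**Lemma 2.** *Let $H_1,\dots,H_m$ be disjoint index sets with at least two elements each. Let $\Omega_j:=\{\pm e_i:i\in H_j\}$, and let $\mu$ be the uniform measure on $\prod_j\Omega_j$. Independently for each $j$, form $Y_j\subset\Omega_j$ by drawing two distinct indices uniformly from $H_j$ and giving them independent uniform signs. Put $d(\omega,Y):=|\{j:\omega_j\notin Y_j\}|$. Then every nonempty $S\subset\prod_j\Omega_j$ satisfies*
$$\mathbb E\,2^{\min_{\omega\in S}d(\omega,Y)}\le\frac1{\mu(S)}.$$

**Proof.** It suffices to prove the following claim: if $\varphi,\chi\ge0$ and $\varphi(\omega)\chi(y)\le2^{d(\omega,y)}$ for all $\omega,y$, then $\mathbb E_\mu\varphi\cdot\mathbb E\chi(Y)\le1$. The lemma is the case where $\varphi$ is the indicator of $S$ and $\chi(y)=2^{\min_{\omega\in S}d(\omega,y)}$.

Let $m=1$. We may assume that $\varphi\not\equiv0$, and rescale $\varphi$ and $\chi$ so that $\max\varphi=2$. With $\tilde\varphi:=\max\{\varphi,1\}$, the hypothesis gives $\chi(y)\le1/\max_{\omega\in y}\tilde\varphi(\omega)$.

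For $J\subset\Omega_1$, put $h=|H_1|$ and $\alpha_i=|J\cap\{\pm e_i\}|/2$. The Cauchy–Schwarz inequality gives
$$\mathbb P(Y_1\subset J)=\frac{(\sum_i\alpha_i)^2-\sum_i\alpha_i^2}{h(h-1)}\le\mu(J)^2.$$
Apply this to the sublevel sets of $\tilde\varphi$. It follows that the maximum of $\tilde\varphi$ over $Y_1$ stochastically dominates its maximum over two independent uniform points. So, if $X_1,X_2,X_3$ are independent copies of $\tilde\varphi$ under $\mu$,
$$\mathbb E_\mu\varphi\cdot\mathbb E\chi(Y)\le\mathbb E\frac{X_1}{\max\{X_2,X_3\}}.$$
Condition on the sorted values $2\ge x_1\ge x_2\ge x_3\ge1$. By exchangeability, the conditional expectation is
$$\frac13\Bigl(\frac{x_1}{x_2}+\frac{x_2}{x_1}+\frac{x_3}{x_1}\Bigr)\le\frac13\Bigl(\frac{x_1}{x_2}+\frac{2x_2}{x_1}\Bigr)\le1,$$
since $x_1/x_2\in[1,2]$.

For $m>1$, fix the last components $\omega_m,y_m$, and average $\varphi$ and $\chi$ over the others. By induction, the product of these averages is at most 1 if $\omega_m\in y_m$, and at most 2 otherwise. Applying the case $m=1$ to the averages proves the claim. ∎

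**Theorem 3.** *If $N\le n$, then $\kappa(n,N,R)=2$ for every $R$. For all $n,N,R\ge1$,*
$$\kappa(n,N,R)\ge2-\frac{16R\log_2(5N)}n.\tag{2}$$

**Proof.** Fix a rule and $\theta>0$. In each case we establish (1) and then let $\theta\downarrow0$.

Suppose that $N\le n$. Given $\zeta_a$, choose an unused index $i$ that maximizes $|\zeta_{a,i}|$, and put $\sigma_a:=\operatorname{sign}(\zeta_{a,i})e_i$. Then (1) holds with $z=-\sum_a\sigma_a$ and $\delta=0$. Thus $\kappa\ge2$, and Theorem 2 gives equality.

For (2), we may assume that the subtracted term is less than 1, since $\kappa\ge1$. Set
$$m:=\Bigl\lfloor\frac n{2R}\Bigr\rfloor\ge\frac n{4R},\qquad p:=\frac1{8N},\qquad D:=2\log_2(5N).$$
Then $2D/m\le16R\log_2(5N)/n<1$, and so $4^m\ge1/p$. We show that a random construction satisfies (1), with $\delta=2D/m$, with positive probability.

*Available slopes.* Choose $m$ disjoint groups of $2R$ indices, and draw $z$ uniformly from $\{\pm1\}^n$. In each round, after the rule has named its points, two indices are drawn uniformly from each group and removed.

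Let $H_{j,r}$ be what remains of group $j$ at the start of round $r$. Define
$$\Sigma_r:=\Bigl\{\frac1m\sum_{j=1}^m\omega_j:\ \omega_j\in\{\pm e_i:i\in H_{j,r}\}\Bigr\},$$
and let $\mu_r$ be the uniform probability measure on $\Sigma_r$. The sets $\Sigma_r$ decrease with $r$, are symmetric about 0, and have at least $4^m$ elements. Let $Y_{j,r}$ consist of the two vectors $-z_ie_i$ for which $i$ is removed from group $j$ in round $r$.

Let $\mathcal F_r$ record the removals made before round $r$ and the signs $z_i$ of those indices. Conditionally on $\mathcal F_r$, the sets $Y_{j,r}$ are distributed as in Lemma 2.

*Answers.* Consider the points $\zeta_a$ of round $r$ in order. Let $S_a$ consist of the $\lceil p|\Sigma_r|\rceil$ elements of
$$\Sigma_r\setminus(S_1\cup\dots\cup S_{a-1})$$
that have the largest inner products with $\zeta_a$. If too few elements remain, take all of them; otherwise call $S_a$ *full*. All ties are broken in a fixed order. We have $\mu_r(S_a)\le2p$, and $\mu_r(S_a)\ge p$ if $S_a$ is full.

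Choose $\sigma_a=\frac1m\sum_j\omega_j\in S_a$ to minimize $d_a:=|\{j:\omega_j\notin Y_{j,r}\}|$. If $S_a$ is empty, take $\sigma_a=0$. The answers in round $r$ depend only on the removals and signs exposed through that round. Hence the points and the sets $S_a$ of round $r$ are $\mathcal F_r$-measurable.

*Few slopes are used up.* Let $N_r$ be the number of points named through round $r$, and let $U_r:=S_1\cup\dots\cup S_{N_r}$. Removing random pairs and then sampling uniformly from $\Sigma_{r+1}$ produces a uniform element of $\Sigma_r$. Therefore, for $r<R$,
$$\mathbb E[\mu_{r+1}(U_r)\mid\mathcal F_r]=\mu_r(U_r).$$
It follows that $\mu_r(U_r)+2p(N-N_r)$ is a nonnegative supermartingale, with initial value at most $2pN=1/4$. By the maximal inequality, with probability at least $1/2$,
$$\mu_r(U_r)<\tfrac12\quad\text{for every }r.\tag{3}$$

*The chosen slopes nearly agree with $-z$.* By Lemma 2 and Markov's inequality, a full set $S_a$ of round $r$ has $d_a>D$ with conditional probability at most $2^{-D}/p$, given $\mathcal F_r$. The probability that this happens for any $a$ is at most $N2^{-D}/p=8/25$. Condition (3) forces every $S_a$ to be full. Since $8/25<1/2$, some outcome satisfies both (3) and $d_a\le D$ for all $a$.

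*Verification of (1).* Fix this outcome and a point $\zeta_a$ of round $r$. By symmetry, at least half of $\Sigma_r$ has nonnegative inner product with $\zeta_a$. By (3), one such slope lies outside $U_r$, so the definition of $S_a$ gives $\langle\sigma_a,\zeta_a\rangle\ge0$. Every later slope lies in $\Sigma_r\setminus(S_1\cup\dots\cup S_a)$, which gives the second condition. Finally,
$$\langle\sigma_a,z\rangle\le-1+2d_a/m\le-1+2D/m.\qquad∎$$

### 3.4. Constructing Rules That Match the Limits

Fix $0<\delta\le1/200$. At any stage of a rule, define
$$Z:=\{z\in K:\ell(z)\le-1+\delta\text{ for every subtangent }\ell\text{ received so far}\}.$$
This polytope shrinks as the rule proceeds. A rule that always makes it empty has factor at most $2-\delta$. The rules below stop as soon as $Z$ is empty.

For $s\in\{\pm1\}^n$ and $E\subset\{1,\dots,n\}$, let $s_E$ agree with $s$ on $E$ and vanish elsewhere. Call $E$ *quiet for $s$* if $v(s_E/4)\le\delta/2$. For a vector $\gamma$, write $\gamma(E):=\sum_{i\in E}\gamma_i$.

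**Lemma 3.** *Let $v\in\mathcal V$ and $s\in\{\pm1\}^n$.*

1. *Suppose that the subtangent at $s_E/4$ has been received, and that some $z\in Z$ has $s_iz_i\ge-\frac12$ for all $i\in E$. Then $E$ is quiet for $s$.*
2. *Suppose that the subtangent $c+\langle\sigma,\cdot\rangle$ at $\delta s$ has been received, and that $z\in Z$. Put*
$$\gamma_i:=s_i\sigma_i,\qquad G:=\{i:\gamma_i>0,\ s_iz_i<-\tfrac12\}.$$
*Then $\|\gamma\|_1\le1.01$ and $\gamma(G)>\frac15$. Moreover, $\gamma(E)\le7\delta$ for every $E$ that is quiet for $s$.*

**Proof.** In Part 1, the point $y:=s_E/2-z$ lies in $K$. If $\ell$ is the subtangent at $s_E/4$, then $v(s_E/4)=\frac12(\ell(z)+\ell(y))\le\delta/2$.

In Part 2, the subtangent is at most 1 on $K$, is nonnegative at $\delta s$, and is at most $-1+\delta$ at $z$. That is,
$$c+\|\sigma\|_1\le1,\qquad c+\delta\langle\sigma,s\rangle\ge0,\qquad c+\langle\sigma,z\rangle\le-1+\delta.\tag{4}$$
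The first two inequalities give $\|\sigma\|_1\le1/(1-\delta)\le1.01$ and $c\ge-1.01\delta$. The third then gives $\|\sigma\|_1\ge1-\delta+c\ge0.98$. Adding the first and third yields
$$0\le\sum_i(|\sigma_i|+\sigma_iz_i)\le\delta-2c\le3.02\delta.\tag{5}$$

In particular $c\le\delta/2$, so $\langle\sigma,s\rangle\ge-1/2$ by (4). The positive components of $\gamma$ therefore sum to
$$\tfrac12\bigl(\|\sigma\|_1+\langle\sigma,s\rangle\bigr)\ge0.24.$$
All terms of the sum in (5) are nonnegative, and each $i\notin G$ with $\gamma_i>0$ contributes at least $\gamma_i/2$. Hence $\gamma(G)\ge0.24-6.04\delta>1/5$.

If $E$ is quiet, then $c+\gamma(E)/4\le v(s_E/4)\le\delta/2$. Thus $\gamma(E)\le6.04\delta$. ∎

**Theorem 4.** *For all positive integers $n$ and $t$, with $b:=\lceil n/t\rceil$,*
$$\kappa(n,n+1,2)\le2-\frac1{200n},\qquad\kappa(n,b3^t+1,2)\le2-\frac1{200b}.$$

**Proof.** For the first bound, take $\delta=1/(200n)$. In round one, use the $n$ points $e_i/4$. For each $i$, put $s_i:=1$ if some $z\in Z$ has $z_i\ge-1/2$, and put $s_i:=-1$ otherwise. In round two, use $\delta s$.

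Suppose that some $z\in Z$ remains, and apply Lemma 3. If $s_i=-1$, then $s_iz_i>1/2$, so $i\notin G$. If $s_i=1$, then $\{i\}$ is quiet for $s$. Hence $1/5<\gamma(G)\le7\delta n=7/200$, a contradiction.

For the second bound, take $\delta=1/(200b)$ and split the indices into $b$ blocks of size at most $t$. In round one, use every point of $\{0,\pm\frac14\}^n$ that is supported in a single block. Choose $z'\in Z$ and put $s:=\operatorname{sign}z'$. By Lemma 3, every subset of a block is quiet for $s$. In round two, use $\delta s$. If $Z$ remains nonempty, then $1/5<\gamma(G)\le7\delta b=7/200$, again a contradiction. ∎

Further rounds will use test sets that are much larger than a block. These sets come from the hash functions of Fredman, Komlós, and Szemerédi [10].

**Lemma 4.** *For positive integers $n,t,b$, there is a family $\mathcal P$ of at most $100nb2^t$ subsets of $\{1,\dots,n\}$ with the following property. Let $C$ and $G$ be disjoint sets, each of size at most $tb$. Suppose that $\|\gamma\|_1\le1.01$, that $\gamma$ is positive on $G$, and that $\gamma(G)\ge1/10$. Then some $E\in\mathcal P$ satisfies $E\cap C=\emptyset$ and $\gamma(E)>1/(1000b)$.*

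**Proof.** Put $q:=50tb$, and choose a prime $\pi$ with $n<\pi\le2n$. For $\xi\in\{1,\dots,\pi-1\}$, let
$$h_\xi(i):=(\xi i\bmod\pi)\bmod q.$$
Split $\{0,\dots,q-1\}$ into $50b$ runs of length $t$. Let $\mathcal P$ consist of all sets $h_\xi^{-1}(J)$, where $J$ is a subset of one run. This family has the claimed size.

Draw $\xi$ uniformly. If $i\ne i'$ and $h_\xi(i)=h_\xi(i')$, then $\xi(i-i')$ is congruent modulo $\pi$ to a nonzero multiple of $q$ with absolute value less than $\pi$. Since $\xi(i-i')$ is uniform on the nonzero residues, this has probability at most $2/q$.

Let $B_i:=h_\xi^{-1}(h_\xi(i))$, and call $i\in G$ *isolated* if $B_i\cap(G\cup C)=\{i\}$. Each $i\in G$ is isolated with probability at least $1-4tb/q=0.92$. Therefore
$$\mathbb E\sum_{i\text{ isolated}}\gamma(B_i)\ \ge\ 0.92\,\gamma(G)-|G|\,\frac2q\,\|\gamma\|_1\ \ge\ 0.092-0.0404\ >\ \frac1{20}.$$
Fix $\xi$ for which the sum exceeds $1/20$. The sets $B_i$ in this sum are pairwise disjoint and avoid $C$. Group them according to the run containing $h_\xi(i)$. One of the $50b$ resulting unions is the required set $E$. ∎

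The next rule measures progress by projecting onto $Z$, as in level methods [11].

**Theorem 5.** *If $n,t,b,T$ are positive integers with $tbT\ge4n$, then*
$$\kappa\bigl(n,\ 100nbT3^t,\ 3T\bigr)\le2-\frac1{7000b}.$$

**Proof.** Take $\delta=1/(7000b)$, and let $\mathcal P$ be as in Lemma 4. Start with $y=0$ and perform $T$ phases. Each phase sets $s:=\operatorname{sign}y$ and has at most three rounds.

1. Use the points $s_E/4$ for $E\in\mathcal P$. Let $z$ be the Euclidean projection of $y$ onto $Z$, and let $C:=\{i:s_iz_i<-1/2\}$. If $|C|>tb$, replace $y$ by $z$ and end the phase.
2. Split $C$ into at most $b$ blocks of size at most $t$. Use every point of $\{0,\pm\frac14\}^n$ that is supported in one of these blocks. Choose $z'\in Z$. Let $s'$ equal $\operatorname{sign}z'$ on $C$ and $s$ elsewhere.
3. Use the point $\delta s'$. Replace $y$ by its projection $z''$ onto $Z$.

A phase uses at most $100nb2^t+b3^t+1\le100nb3^t$ points. Suppose that some $z^*\in Z$ remains after all $T$ phases.

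We claim that every phase changes more than $tb$ components of $y$ by more than $1/2$. If the phase ends in Step 1, this follows from $s_iy_i\ge0$ and the definition of $C$.

Otherwise, apply Part 2 of Lemma 3 to $s'$ and $z''$, obtaining $\gamma$ and $G$. By Part 1 applied to $z'$, every subset of a block of $C$ is quiet for $s'$. Thus $\gamma(G\cap C)\le7\delta b$, and so $\gamma(G\setminus C)>1/10$.

By Part 1 applied to $z$ at the end of Step 1, every $E\in\mathcal P$ that avoids $C$ is quiet for $s$. Such a set is also quiet for $s'$, because $s_E=s'_E$. It therefore satisfies $\gamma(E)\le7\delta=1/(1000b)$. Lemma 4 now forces $|G\setminus C|>tb$. Each $i\in G\setminus C$ has $s_iz_i''<-1/2$ and $s_iy_i\ge0$, which proves the claim.

Each update projects onto a convex set that contains $z^*$. Hence
$$\|y_{\rm new}-z^*\|^2\le\|y-z^*\|^2-\|y_{\rm new}-y\|^2<\|y-z^*\|^2-\frac{tb}4.$$
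Summing over the phases gives $tbT/4<\|z^*\|^2\le n$, a contradiction. ∎

**Corollary 1.** *We have $\kappa(n,N,R)=2$ if and only if either $N\le n$, or $R=1$ and $N<2^n$. Moreover, there are absolute constants $c_1,c_2>0$ such that, whenever $n\ge2$, $R\ge2$, and $N\ge n^3$,*
$$c_1\min\Bigl\{1,\frac{R\log N}n\Bigr\}\le2-\kappa(n,N,R)\le c_2\min\Bigl\{1,\frac{R\log N}n\Bigr\}.$$

**Proof.** The first assertion follows from Theorems 2–4. The right-hand inequality follows from (2) and $\kappa\ge1$.

For the left-hand inequality, suppose first that $N<1500^6$. Then $n<1500^2$ and $N\ge n+1$, so the first bound in Theorem 4 suffices. Otherwise, since $N/n^2\ge N^{1/3}$,
$$t:=\Bigl\lfloor\log_3\frac N{500n^2}\Bigr\rfloor\ge\frac16\log_3N.$$
If $R=2$, the second bound in Theorem 4 applies and gives $2-\kappa\ge\min\{1,t/n\}/400$.

If $R\ge3$, put $T:=\min\{\lfloor R/3\rfloor,n\}$ and $b:=\lceil4n/(tT)\rceil$. Then $bT\le5n$, so the rule of Theorem 5 uses at most $500n^23^t\le N$ points. It gives
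$$2-\kappa\ge\frac1{14000}\min\Bigl\{1,\frac{tT}{4n}\Bigr\}.$$
Since $T\ge\min\{R/5,n\}$ and $t\ge1$, the result follows. ∎

### 3.5. Random Linearization Points

Pseudo-random sampling with a fixed seed is deterministic, so the preceding results apply to it directly.

Independent random sampling on each interval does not evade the lower bounds of Theorems 2 and 3 either, because a prefactor must hold on every interval. For fixed $n,N,R$ and fixed $\beta$ or $\theta$, the functions and selections in those proofs come from a finite list that does not depend on the rule. If this list has $\ell$ members, then one of them defeats a given randomized rule with probability at least $1/\ell$. Use such a member on each interval in the construction of Proposition 1. By the second Borel–Cantelli lemma, the corresponding gap then occurs infinitely often, almost surely, along any fixed infinite sequence of distinct intervals with nonempty interior.

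This argument does not address rules that are only required to succeed with high probability on a single interval.

## 4. Comparison with Established Results

The closest results are those of Khan [1] and Cao et al. [2]. The upper bound in Theorem 2 for $k=1$ is the standard reflection argument for convex functions, and is a quantitative form of their result at the midpoint. The lower bound shows that the construction recommended in [2] has factor exactly 2 whenever it uses fewer than $2^n$ points. All rules constructed above keep their points uniformly inside the box, so they are instances of the subgradient-cutting mappings of [2].

Rote [12] determines the convergence rate of the sandwich algorithm as points are added for a univariate convex function. Najman, Bongartz, and Mitsos [13] compare simplex designs, random points, and an adaptation of Kelley's method for McCormick relaxations computationally. The present results give worst-case limits for both fixed and adaptive choices, with explicit dependence on the dimension.

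Rounds of subgradient evaluations are also studied in parallel convex minimization, where the goal is to find a nearly optimal point. For constant accuracy on the cube and polynomially many queries, Nemirovski [14] proved a lower bound of order $n^{1/3}$ rounds, up to logarithms; see also [15]. Chakrabarty et al. [16] match this order by a randomized method.

In the classical random-sign construction, $R$ affine pieces are separated by offsets of order $(R\log N/n)^{1/2}$. Here, that construction would bound $2-\kappa$ only by $O((R^3\log N/n)^{1/2})$. Theorem 3 replaces this by $O(R\log N/n)$ for deterministic rules, and Corollary 1 shows that this order is optimal for $R\ge2$ and $N\ge n^3$.

Two further ideas have earlier counterparts. Lemma 2 plays a role similar to that of the spread lemma of Alweiss et al. [17]. Sparse queries followed by one consolidating round, as in Theorem 4, appear for submodular functions in [16].

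## 5. Example

Let $f\equiv0$ on $Q=[0,1]^n$, and suppose that branch-and-bound must certify $f\ge-\epsilon$ using a scheme with prefactor $\tau$. Each interval is bounded by the LP built from its own subtangents. Here $L=\lambda=0$, and the pointwise gap equals the gap of the LP bound.

Write $\kappa=\kappa(n,N,R)$, and fix $0<\kappa'<\kappa<\kappa''$. By Proposition 1, for any deterministic choice of points there is a scheme whose LP bound is at most $-\kappa'\tau(\operatorname{wid}W)^2$ on each $W$ with nonempty interior. A certified interval then has volume at most $(\epsilon/(\kappa'\tau))^{n/2}$. Whatever the branching strategy, at least
$$(\kappa'\tau/\epsilon)^{n/2}$$
intervals are needed. Conversely, a rule with factor at most $\kappa''$ certifies a uniform grid of $\lceil(\kappa''\tau/\epsilon)^{1/2}\rceil^n$ intervals for every scheme.

As $\epsilon\downarrow0$, the best possible reduction in the worst-case number of intervals, relative to the midpoint alone, is therefore the factor $(2/\kappa)^{n/2}$. Table 1 lists its values.

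**Table 1.** Inheritance factors and reductions in the worst-case number of intervals, for $n\ge2$.

| Linearization points | $\kappa$ | $(2/\kappa)^{n/2}$ |
|---|---|---|
| Fewer than $2^n$, one round | $2$ | $1$ |
| At most $n$, any number of rounds | $2$ | $1$ |
| $2^n$, one round | $3/2$ | $(4/3)^{n/2}$ |
| $N\ge n^3$, in $R\ge2$ rounds, with $R\log N\le n$ | $2-\Theta(R\log N/n)$ | $N^{\Theta(R)}$ |

## 6. Conclusions and Future Work

Subtangents preserve second-order convergence, but there are strict limits on how well they preserve its prefactor. In the worst case, improving on the midpoint's factor of 2 takes exactly $2^n$ points in one round, and exactly $n+1$ points in two or more rounds. For deterministic rules with $n\ge2$, $R\ge2$, and $N\ge n^3$, the attainable improvement has order $\min\{1,R\log N/n\}$.

These conclusions concern the general class of schemes allowed in [2]. The constructed schemes are not claimed to be McCormick relaxations, and the bounds do not conflict with the gains observed on particular problems. It remains to determine the order of the adaptive improvement throughout $n<N<n^3$, the exact contribution of curvature in Proposition 1, and whether McCormick relaxations admit better guarantees.
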